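# A critical dimension for local linear smoothing on the simplex with Dirichlet kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the order in probability of the integrated squared error of the Dirichlet kernel local linear smoother of Genest and Ouimet [arXiv:2408.07209]. The design is random. Its density is a positive Lipschitz multiple of a symmetric Dirichlet density with parameter $\alpha\ge1$, which also weights the loss. The regression function is $C^2$ and not affine, and the errors have positive variance and bounded fourth moments. It is shown that a vanishing bandwidth can yield the rate $n^{-4/(d+4)}$ if and only if $(2\alpha-1)d\le 8$. Beyond this threshold, the exact rate is found for the best vanishing bandwidth, chosen with knowledge of both the data and the target. For the uniform design, this rate is $(n^3\log^2n)^{-1/(d+1)}$ when $d\ge9$, and the usual bandwidth makes the error diverge in probability when $d\ge13$. The Nadaraya–Watson estimator retains the rate $n^{-4/(d+4)}$ in every dimension.

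## 1 Introduction

Dirichlet kernels, which go back to Aitchison and Lauder (1985), become narrower as the estimation point approaches the boundary of the simplex. This feature removes boundary bias and makes them attractive for regression on compositional covariates. Bouzebda et al. (2024) used them in a Nadaraya–Watson (NW) estimator. Genest and Ouimet (2024), extending Chen (2002), used them in a local linear (LL) smoother. They stated a two-term expansion of its mean integrated squared error (MISE), which gives the rate $n^{-4/(d+4)}$ in every dimension $d$. They also found it superior to the NW estimator in simulations with $d=2$.

The present paper determines how far this rate extends for the realized integrated squared error (ISE). The ISE has a third term, which is random and heavy-tailed, and whose exact order is obtained. For design densities that are Lipschitz and bounded away from zero, this term is negligible at the usual bandwidth when $d\le8$. When $d\ge9$ and the target is not affine, no vanishing bandwidth attains the rate $n^{-4/(d+4)}$, whereas the NW estimator does. For the $\mathrm{Dirichlet}(2,\dots,2)$ design and the weighted loss used in the last simulation of Genest and Ouimet (2024), the same failure begins at $d=3$.

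Informally, the mechanism is as follows. Near the low-dimensional faces, the kernel is so narrow that the smoother just interpolates the $d+1$ nearest observations. Among $N$ such groups of observations, the flattest has relative thickness about $1/N$. It produces an error of size $N$ on a set of probability $1/n$, and hence a loss of order $N^2/n$.

Definitions are given in Section 2. The results appear in Section 3 and their proofs in Section 4, with supporting lemmas in the Appendix. Section 5 works out examples, and Section 6 concludes.

Sparse designs have long been known to trouble LL smoothers. The expansions of Ruppert and Wand (1994) are conditional on the design, and Fan (1993) added a small ridge to control unconditional moments. Seifert and Gasser (1996) showed that the unconditional variance is infinite for compactly supported weights. Remedies were studied by Hall and Marron (1997) and Hall and Turlach (1997), and vanishing univariate design densities by Hall et al. (1997). An infinite variance can be caused by very rare samples. In contrast, the failure established here affects typical samples, with a kernel of full support and even under a uniform design.

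The heavy tail of the inverse of a square random matrix is also well known; see Edelman (1988) and, for ridgeless regression, Zhu and Lu (2026). As for Dirichlet kernels, Bertin et al. (2023) proved that the density estimator is not minimax under $L^p$ losses with $p\ge4$ or for smoothness above 2, but is minimax under $L^2$ loss for smoothness up to 2. Daayeb et al. (2025) need $d\le3$ to obtain the usual rate for a fixed-design Gasser–Müller estimator. That restriction comes from a sufficient condition on the bandwidth rather than from a lower bound.

## 2 Local polynomial smoothers based on Dirichlet kernels

Let $\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\}$. For $s\in\mathcal S_d$, write $s_0=1-\|s\|_1$ and $\Pi(s)=s_0s_1\cdots s_d$. The observations $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and identically distributed, with
$$Y_i=m(X_i)+\varepsilon_i,\qquad \mathsf E(\varepsilon_i\mid X_i)=0,\qquad \mathsf{Var}(\varepsilon_i\mid X_i)=\sigma^2(X_i),$$
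and $X_i$ has density $f$ on $\mathcal S_d$. The design is denoted $\mathcal X=(X_1,\dots,X_n)$.

The Dirichlet kernel with bandwidth $b$ at $s\in\mathrm{Int}(\mathcal S_d)$ is proportional to $\prod_{j=0}^dx_j^{s_j/b}$. As normalization plays no role, one can use the weights
$$w_i=w_i(s)=e^{-D(s,X_i)/b}\in(0,1],\qquad D(s,x)=\sum_{j=0}^ds_j\log(s_j/x_j).$$
Let $\hat m^{[p]}_{n,b}(s)$ be the value at $s$ of the polynomial $P$ of degree at most $p$ that minimizes $\sum_iw_i\{Y_i-P(X_i)\}^2$. The case $p=0$ is the NW estimator, and $p=1$ is the LL smoother of Genest and Ouimet (2024).

Fix $\alpha\ge1$, set $a=2\alpha-1$ and $W=\Pi^{\alpha-1}$, and define
$$\mathrm{ISE}_p(b)=\int_{\mathcal S_d}\{\hat m^{[p]}_{n,b}(s)-m(s)\}^2\,W(s)\,\mathrm ds .$$
This is the ordinary ISE when $\alpha=1$. Because $W\le1$, every lower bound below also holds for the unweighted loss.

Throughout, $\|\cdot\|$ is the Euclidean norm and $|Q|$ is the volume of a set $Q$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model, on $p$ and on the exponent $\gamma$ introduced below, but not on $n$. The notation $Z_n\asymp_{\mathsf P}z_n$ means that $Z_n/z_n$ and $z_n/Z_n$ are both bounded in probability. An event holds *with high probability* if its probability tends to 1.

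## 3 Results

The following assumptions are used.

- **(A1)** $m\in C^2(\mathcal S_d)$; $\sigma^2$ is continuous and strictly positive on $\mathcal S_d$; $\sup_x\mathsf E(\varepsilon_1^4\mid X_1=x)<\infty$.
- **(A2)** $f=gW$, where $g$ is Lipschitz and strictly positive on $\mathcal S_d$.
- **(A3)** $b=n^{-\gamma+o(1)}$ for some $\gamma\in(0,2/d)$.

Define $v_n=1/(nb^{d/2})$, $\psi=\{(4\pi)^d\Pi\}^{-1/2}$ and
$$h(s)=\frac12\sum_{j,k=1}^d(s_j\mathbb 1_{\{j=k\}}-s_js_k)\frac{\partial^2m(s)}{\partial s_j\partial s_k},\qquad B=\int_{\mathcal S_d}h^2W,\qquad V=\int_{\mathcal S_d}\frac{\psi\sigma^2}{g}.$$
For $\alpha=1$, the sum $Bb^2+Vv_n$ is the two-term expression of Genest and Ouimet (2024). The order of the third term is
$$T_n(b)=N_n(b)^2/n,\qquad N_n(b)=\{n(b\log n)^{\alpha d}\}^{-1/a}(\log n)^{d-1}.$$
For $\alpha=1$, this reduces to $T_n(b)=1/(n^3b^{2d}\log^2n)$.

**Proposition 1.** *Under (A1)–(A3), there are random variables $\Xi_n\ge0$ such that*
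$$\mathrm{ISE}_1(b)=Bb^2+Vv_n+\Xi_n+o_{\mathsf P}(b^2+v_n),$$
*and a constant $C$ such that $\limsup_n\mathsf P\{\Xi_n>uT_n(b)\}\le C/\sqrt u$ for every $u>0$.*

The next result shows that both the order $T_n(b)$ and the tail exponent $1/2$ are exact. It also shows that the third term cannot be avoided by lowering the bandwidth or raising the degree.

**Proposition 2.** *Suppose that (A1)–(A3) hold with $\gamma>1/(\alpha d)$, and fix $p\ge1$. There is a constant $C$ such that, for every $u>0$,*
$$\liminf_{n\to\infty}\mathsf P\Big\{\inf_{0<b'\le b}\mathrm{ISE}_p(b')\ge uT_n(b)\Big\}\ge\frac1{1+C\sqrt u}.$$

**Remark 1.** If $\gamma\le1/(\alpha d)$, then $T_n(b)\le n^{-1+o(1)}=o(v_n)$. Hence, under (A1)–(A3), the two-term formula
$$\mathrm{ISE}_1(b)=Bb^2+Vv_n+o_{\mathsf P}(b^2+v_n)\tag{1}$$
holds if and only if $T_n(b)=o(b^2+v_n)$. Sufficiency follows from Proposition 1, and necessity from Proposition 2 with $u$ large.

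The solution of $T_n(b)=b^2$ is
$$b_*=\big\{n^{-(a+2)}(\log n)^{ad-2a-d}\big\}^{1/(ad+d+2a)}.$$

**Proposition 3.** *Suppose that (A1)–(A2) hold and that $m$ is not affine.*

*(i) If $(2\alpha-1)d\le8$ and $b\asymp n^{-2/(d+4)}$, then $\mathrm{ISE}_1(b)\asymp_{\mathsf P}n^{-4/(d+4)}$. Moreover, (1) then holds if and only if $(d,\alpha)\ne(4,3/2)$.*

*(ii) If $(2\alpha-1)d>8$, then $b_*^2$ exceeds $n^{-4/(d+4)}$ by a power of $n$, and for every deterministic sequence $\bar b_n\to0$ with $\bar b_n\ge b_*$,*
$$\inf_{0<b\le\bar b_n}\mathrm{ISE}_1(b)\asymp_{\mathsf P}b_*^2 .$$
*If $m$ is also convex or concave, the infimum can be taken over all $b\in(0,\infty)$.*

**Remark 2.** The infimum is computed sample by sample. The lower bound therefore covers every data-driven global bandwidth that tends to zero in probability. It also implies a lower bound on the MISE, so that Proposition 2 of Genest and Ouimet (2024) cannot hold as stated when $d\ge9$. The upper bounds given here hold in probability and make no claim about the MISE.

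The last result shows that the loss of rate is not inherent to the design or the kernel. Truncation is a standard device for least squares estimators; see Györfi et al. (2002).

**Proposition 4.** *Under (A1)–(A3), for every $d\ge1$ and $\alpha\ge1$, one has $\mathrm{ISE}_0(b)=O_{\mathsf P}(b^2+v_n)$. Furthermore, the LL smoother truncated to $[-\log n,\log n]$ has weighted ISE at most $Bb^2+Vv_n+o_{\mathsf P}(b^2+v_n)$.*

## 4 Mathematical arguments

The proofs share the notation introduced here, and $n$ is always assumed large enough.

The effective number of observations at $s$ is measured by
$$\mu(s)=nb^{d/2}\prod_{j=0}^d(s_j+b)^{a/2}.$$
Let $\mathcal S^*=\{s\in\mathrm{Int}(\mathcal S_d):s_0\ge1/(d+1)\}$. Permutations of $(s_0,\dots,s_d)$ preserve the assumptions and the form of the estimators, and $d+1$ images of $\mathcal S^*$ cover $\mathrm{Int}(\mathcal S_d)$. It is thus enough to prove upper bounds on $\mathcal S^*$.

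For $r>0$ and positive integers $k_1,\dots,k_d,M$, put
$$Q=\prod_{j=1}^d\big[(k_j-1)^2r,\,k_j^2r\big),\qquad Q^+=\prod_{j=1}^d\big[k_j^2r,\,(k_j+1)^2r\big),$$
$$Q^M=\prod_{j=1}^d\big[(k_j-1-M)_+^2r,\,(k_j+M)^2r\big].$$
The box $Q$ is called a *cell of scale $r$* if it meets $\mathcal S^*$. In that case $k_j\le1+r^{-1/2}$. Under (A3) and for $r\ge b$, there are therefore at most $n$ cells, and each $k_j\le n$. Set
$$\rho_Q=r^{\alpha d}(k_1\cdots k_d)^a,\qquad y(r)=(nr^{\alpha d})^{-1/a},\qquad\text{so that}\quad n\rho_Q=\{k_1\cdots k_d/y(r)\}^a.\tag{2}$$
Lemma 1 describes these boxes and supplies two constants, $r_*$ and $C_0$.

Finally, let $q=\binom{d+p}{p}$. Let $\Phi(x_1,\dots,x_q)$ be the square matrix whose $i$th row lists the monomials of degree at most $p$ at $x_i$. A *tuple* is a set $I\subseteq\{1,\dots,n\}$ of size $q$. Almost surely, $\Delta_I=\det\Phi(X_i:i\in I)$ is nonzero for every tuple. Denote by $\lambda_{I,i}$ the Lagrange polynomials of the points $X_i$, $i\in I$, and write
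$$L_I=\sum_{i\in I}\lambda_{I,i}Y_i,\qquad \Lambda_I=\sum_{i\in I}|\lambda_{I,i}|\ge1 .$$
Lemma 3 expresses the estimator as a convex combination $\sum_I\pi_IL_I$. It also shows that certain *remote* tuples, defined through a constant $A$, are negligible.

### 4.1 Proof of Proposition 1

Here $q=d+1$. Write the LL smoother as $\hat m(s)=\sum_i\ell_i(s)Y_i$, and let $\beta(s)$ and $\tau(s)$ be its bias and variance given $\mathcal X$.

By the Gauss–Markov theorem, the coefficients $\ell_i(s)$ minimize $\sum_i\omega_i^2/w_i$ subject to $\sum_i\omega_i=1$ and $\sum_i\omega_iX_i=s$. Call the minimum $\Theta(s)$. The bound $w_i\le1$, Taylor's formula and the Cauchy–Schwarz inequality give
$$\tau\le C\Theta,\qquad \beta^2\le C\Theta\sum_iw_i\|X_i-s\|^4,\qquad 1\le\Theta\sum_iw_i.\tag{3}$$

The numbers $|\lambda_{I,i}(s)|$ are ratios of volumes of simplices. Consequently, for fixed $M$,
$$\Lambda_I(s)\le C|Q|/|\Delta_I|\quad\text{whenever $s$ and all $X_i$, $i\in I$, lie in }Q^M.\tag{4}$$
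Suppose that $Q$ has scale $r\le r_*$ and that $Q^+$ holds $J$ disjoint tuples with $|\Delta_I|\ge\delta|Q|$. Take $\omega_i=\lambda_{I,i}(s)/J$ on these tuples and $\omega_i=0$ elsewhere. Then (4) and Lemma 1(a) yield
$$\Theta(s)\le Ce^{C_0r/b}/(J\delta^2),\qquad s\in Q\cap\mathcal S^*.\tag{5}$$

Split $\mathrm{Int}(\mathcal S_d)$ into $\mathcal D=\{\mu\ge\log^2n\}$ and its complement $\mathcal R$.

**Step 1: the region $\mathcal D$.** Fix $d+1$ disjoint balls in $(0,1)^d$ such that $|\det\Phi|\ge c$ for any choice of one point in each. For a cell $Q$ of scale $b$ meeting $\mathcal D\cap\mathcal S^*$, map the unit cube affinely onto $Q^+$. By Lemma 1, the image of each ball has probability at least $c\rho_Q$, and $n\rho_Q\ge c\log^2n$. By Chernoff's inequality, each image receives at least $cn\rho_Q$ design points, except with probability $e^{-c\log^2n}$.

A union bound over the cells, (5) and Lemma 1(c) then provide design events $\mathcal E_n$ of high probability on which
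$$\Theta\le C/\mu,\quad\text{and hence}\quad W\Theta\le Cv_n\psi,\quad\text{throughout }\mathcal D.\tag{6}$$

For $s\in\mathcal D$, Lemma 4 gives
$$\mathsf E\Big(\sum_iw_i\|X_i-s\|^4\Big)^2\le C(\mu^2+\mu)b^4\le C\mu^2b^4.$$
By (3) and (6), it follows that $\mathsf E(\beta^4\mathbb 1_{\mathcal E_n})\le Cb^4$ and $W\tau\mathbb 1_{\mathcal E_n}\le Cv_n\psi$ on $\mathcal D$. Each interior point eventually belongs to $\mathcal D$. Thus Lemma 5(a) and uniform integrability show that, at each interior point, $\beta^2\mathbb 1_{\mathcal E_n}/b^2\to h^2$ and $\tau\mathbb 1_{\mathcal E_n}/v_n\to\psi\sigma^2/f$ in mean. As $\psi$ is integrable, dominated convergence gives
$$\int_{\mathcal D}\beta^2W=b^2\{B+o_{\mathsf P}(1)\},\qquad\int_{\mathcal D}\tau W=v_n\{V+o_{\mathsf P}(1)\}.$$

To pass to the realized loss, set $K_{ij}=\int_{\mathcal D}\ell_i\ell_jW$ and expand
$$\int_{\mathcal D}(\hat m-m)^2W=\int_{\mathcal D}\beta^2W+2\sum_i\varepsilon_i\int_{\mathcal D}\beta\ell_iW+\sum_{i,j}K_{ij}\varepsilon_i\varepsilon_j .$$
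Given $\mathcal X$, the last two terms have means $0$ and $\int_{\mathcal D}\tau W$. By (A1), their conditional variances are at most $C\|K\|_F\int_{\mathcal D}\beta^2W$ and $C\|K\|_F^2$, respectively, where
$$\|K\|_F^2=\sum_{i,j}K_{ij}^2=\iint_{\mathcal D^2}\Big\{\sum_i\ell_i(s)\ell_i(t)\Big\}^2W(s)W(t)\,\mathrm ds\,\mathrm dt .$$

Each $X_i$ is at distance at least $\|s-t\|/2$ from $s$ or from $t$. Inequality (12) in the Appendix thus gives $w_i(s)w_i(t)\le e^{-\|s-t\|^2/(8b)}$. By the Cauchy–Schwarz inequality and (6), one has, on $\mathcal E_n$,
$$\|K\|_F^2\le Cv_n^2\iint e^{-\|s-t\|^2/(8b)}\psi(s)\psi(t)\,\mathrm ds\,\mathrm dt=o(v_n^2).$$
Chebyshev's inequality now implies
$$\int_{\mathcal D}(\hat m-m)^2W=Bb^2+Vv_n+o_{\mathsf P}(b^2+v_n).\tag{7}$$

**Step 2: the stable part of $\mathcal R$.** On $\mathcal R$, one has $\Pi^{a/2}\le v_n\log^2n$. Moreover, $W=\Pi^{a/2+1/4}\,\Pi^{-3/4}$, and $\Pi^{-3/4}$ is integrable. Since $v_n$ decays like a power of $n$, there is $\theta>0$ such that
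$$\int_{\mathcal R}W\le C(v_n\log^2n)^{1+1/(2a)}\le v_nn^{-5\theta}.\tag{8}$$
Let $\mathcal R_1=\{s\in\mathcal R:\Theta(s)\le n^{4\theta}\}$ and $\mathcal R_2=\mathcal R\setminus\mathcal R_1$. By (3), Lemma 4 and (8),
$$\mathsf E\int_{\mathcal R_1}(\hat m-m)^2W\le Cn^{4\theta}\int_{\mathcal R}(1+\mu)W=o(v_n).$$
The expansion therefore holds with $\Xi_n=\int_{\mathcal R_2}(\hat m-m)^2W$. It remains to bound the tail of $\Xi_n^*$, the part of this integral over $\mathcal S^*$.

**Step 3: reduction of $\Xi_n^*$ to a sum over tuples.** Fix an integer $J_0\ge2/\theta$. Call a cell $Q$ *deficient* if $Q^+$ contains fewer than $J_0(d+1)$ design points. Consider the scales
$$r_l=4^l\theta b(\log n)/C_0,\qquad l=0,\dots,l_*,$$
where $l_*$ is the last index with $r_l\le r_*$.

Let $Q$ be a nondeficient cell of scale $r_0$. Given which observations fall in $Q^+$, their positions are independent with density at most $C/|Q^+|$. Group the first $J_0(d+1)$ of them into $J_0$ tuples. By Lemma 2(a), all these tuples satisfy $|\Delta_I|<n^{-\theta}|Q|$ with probability at most $Cn^{-\theta J_0}\le Cn^{-2}$. Otherwise, (5) gives $\Theta\le Cn^{3\theta}$ on $Q\cap\mathcal S^*$. Hence, with high probability, every point of $\mathcal R_2\cap\mathcal S^*$ lies in a deficient cell of scale $r_0$.

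At scale $r_{l_*}>r_*/4$, there are boundedly many cells, and each $Q^+$ has probability at least $c$. With high probability, none of them is deficient.

Work on these two design events and on the event of Lemma 3. For each $s\in\mathcal R_2\cap\mathcal S^*$, there is then an index $l<l_*$ such that the cell $Q$ of scale $r_l$ containing $s$ is deficient, while the one of scale $r_{l+1}$ is not. By Lemma 1(a), at least $d+1$ design points satisfy $D(s,X_i)\le4C_0r_l$.

Fix an integer $M$ with $M^2\ge4C_0+AC_0/\theta$. Every point of a nonremote tuple then satisfies $D(s,X_i)\le M^2r_l$, and so lies in $Q^M$. Minkowski's inequality and Lemma 3 give
$$\{\beta(s)^2+\tau(s)\}^{1/2}\le C\sum_I\pi_I\Lambda_I(s)\le C\max_{I\text{ nonremote}}\Lambda_I(s).$$
Using (4) and $\int_{Q}W\le C\rho_Q$, one concludes that, on a design event of high probability,
$$\mathsf E(\Xi_n^*\mid\mathcal X)\le CZ,\qquad Z=\sum_{Q,I}U_{Q,I},\tag{9}$$
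where the sum is over all tuples and all cells of scales $r_0,\dots,r_{l_*}$, and
$$U_{Q,I}=\frac{\rho_Q|Q|^2}{\Delta_I^2}\,\mathbb 1\{Q\text{ is deficient and }X_i\in Q^M\text{ for all }i\in I\}.$$

**Step 4: the tail of $Z$.** If $Q$ is deficient, fewer than $J_0(d+1)$ of the observations outside $I$ fall in $Q^+$. This event has probability at most $Ce^{-cn\rho_Q}$ and is independent of the observations in $I$. Lemmas 1(b) and 2(a) thus give, for every $t>0$,
$$\mathsf P(U_{Q,I}>t)\le C\rho_Q^{d+1}(\rho_Q/t)^{1/2}e^{-cn\rho_Q}.$$
Sum over the at most $n^{d+1}$ tuples and absorb the powers of $n\rho_Q$ into the exponential to get
$$\sum_I\mathsf P(U_{Q,I}>t)\le C(nt)^{-1/2}e^{-cn\rho_Q}.$$

By (2) and comparison with an integral, the sum of $e^{-cn\rho_Q}$ over $k_d\ge1$ is at most $Cy(r_l)/(k_1\cdots k_{d-1})$. Summing next over $k_1,\dots,k_{d-1}\le n$ gives at most $Cy(r_l)(\log n)^{d-1}$. The numbers $y(r_l)$ decrease geometrically, and $y(r_0)\asymp y(b\log n)$. Writing $T=T_n(b)$, one therefore has
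$$\sum_{Q,I}\mathsf P(U_{Q,I}>t)\le CN_n(b)/\sqrt{nt}=C\sqrt{T/t}.$$

Truncation at level $t$ and Markov's inequality yield
$$\mathsf P(Z>t)\le\sum_{Q,I}\mathsf P(U_{Q,I}>t)+\frac1t\int_0^t\sum_{Q,I}\mathsf P(U_{Q,I}>x)\,\mathrm dx\le C\sqrt{T/t}.$$
Finally, by (9) and the conditional Markov inequality,
$$\mathsf P(\Xi_n^*>uT)\le o(1)+\mathsf E\min\{1,CZ/(uT)\}\le o(1)+C/\sqrt u .$$
Proposition 1 follows. ∎

### 4.2 Proof of Proposition 2

Write $r=b\log n$, $y=y(r)$ and $N=N_n(b)=y(\log n)^{d-1}$. Fix an integer $M$ with $M^2\ge C_0+A$.

**Step 1: a family of isolated cells.** As $1/(\alpha d)<\gamma<2/d$, there is $\eta>0$ such that
$$y^{1/d}\ge n^{d\eta},\qquad y^{1/d}r^{1/2}=(nr^{d/2})^{-1/(ad)}\le n^{-2\eta}.$$
Consider the integer vectors satisfying
$$k_1,\dots,k_{d-1}\in[y^{1/d},\,y^{1/d}n^\eta],\qquad y\le k_1\cdots k_d\le2y.$$
All their entries lie between $n^\eta$ and $2n^{-\eta}r^{-1/2}$. The corresponding boxes of scale $r$ are thus cells contained in $\mathcal S^*$, and $n\rho_Q\asymp1$ by (2).

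Given $k_1,\dots,k_{d-1}$, there are at least $y/(2k_1\cdots k_{d-1})$ choices of $k_d$. Summation shows that there are at least $cN$ such cells. Retain those in the most populated residue class of $(k_1,\dots,k_d)$ modulo $2M+2$. This leaves a family $\mathcal Q$ of at least $cN$ cells whose enlargements $Q^M$ are disjoint.

**Step 2: the probability of a large interpolant.** Fix a tuple $I$, a cell $Q\in\mathcal Q$ and $t\ge1$. Let $\varphi_Q$ be the probability that
$$X_i\in Q^+\text{ for all }i\in I\qquad\text{and}\qquad\frac1{|Q|}\int_QL_I^2\ge t^2.\tag{10}$$
Rescale the coordinates so that $Q^+$ becomes the unit cube. The image of $Q$ then contains $[-1/3,0)^d$ and has volume at most 1.

Let $\Phi$ be the matrix of the rescaled points, $\varsigma$ its smallest singular value, and $e$ a corresponding unit left singular vector. The coefficients of the rescaled interpolant are $\Phi^{-1}Y_I$, where $Y_I=(Y_i)_{i\in I}$. By equivalence of norms on polynomials of degree at most $p$,
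$$\frac1{|Q|}\int_QL_I^2\ge c\|\Phi^{-1}Y_I\|^2\ge c\,(e^\top Y_I)^2/\varsigma^2 .$$

Given the design, $e^\top Y_I$ has second moment at least $\min\sigma^2$ and bounded fourth moment. By the Paley–Zygmund inequality, $(e^\top Y_I)^2\ge c$ with conditional probability at least $c$. Lemma 1(b) and Lemma 2(b), applied with $\delta=c/t$, now give $\varphi_Q\ge c\rho_Q^q/t$.

**Step 3: occurrence in at least one cell.** Let $F_Q$ be the event that $Q^M$ contains exactly $q$ design points and that their tuple satisfies (10). With $p_Q=\mathsf P(X_1\in Q^M)\le C/n$, one has
$$\mathsf P(F_Q)=\binom nq\varphi_Q(1-p_Q)^{n-q}\ge c/t.$$
For distinct $Q,Q'\in\mathcal Q$, the inequality $1-p_Q-p_{Q'}\le(1-p_Q)(1-p_{Q'})$ yields
$$\mathsf P(F_Q\cap F_{Q'})=\binom nq\binom{n-q}q\varphi_Q\varphi_{Q'}(1-p_Q-p_{Q'})^{n-2q}\le(1+C/n)\,\mathsf P(F_Q)\mathsf P(F_{Q'}).$$
Hence $S=\sum_{Q\in\mathcal Q}\mathbb 1_{F_Q}$ satisfies
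$$\mathsf P(S>0)\ge\frac{(\mathsf ES)^2}{\mathsf E(S^2)}\ge\frac1{1+C/n+Ct/N}.\tag{11}$$

**Step 4: effect on the estimator.** Suppose that $F_Q$ occurs, with tuple $I$. Suppose also that the event of Lemma 3 occurs and that $\max_i|Y_i|\le n$; both have high probability.

Let $s\in Q$ and $b'\le b$. By Lemma 1(a), $D(s,X_i)\le C_0r$ for $i\in I$, while
$$D(s,X_i)>M^2r\ge C_0r+Ab'\log n\qquad\text{for }i\notin I.$$
Every tuple other than $I$ is therefore remote at bandwidth $b'$. Lemma 3 gives $\pi_I\ge1-n^{-2}$ and
$$|\hat m^{[p]}_{n,b'}(s)-m(s)|\ge|L_I(s)|/2-1-\|m\|_\infty .$$

For $t$ large, (10) implies that the root mean square of the left-hand side over $Q$ is at least $t/4$. By Lemma 1(b), there is then a constant $c_1>0$ such that $\mathrm{ISE}_p(b')\ge c_1t^2/n$, simultaneously for all $b'\le b$. The choice $t=N\sqrt{u/c_1}$, which tends to infinity, turns (11) into the stated bound. ∎

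### 4.3 Proof of Proposition 3

For $b\asymp n^{-2/(d+4)}$, a direct calculation gives
$$n^{4/(d+4)}\,T_n(b)\asymp n^{(d-8/a)/(d+4)}(\log n)^{d-2-d/a}.$$
This tends to zero if $ad<8$. If $ad=8$, the right-hand side equals $(\log n)^{-(d-4)^2/8}$. It is then bounded, and it tends to zero unless $d=4$ and $a=2$. Since $V>0$, part (i) follows from Proposition 1 and Remark 1.

Now let $ad>8$. Then $b_*=n^{-\gamma_*+o(1)}$, with
$$\frac1{\alpha d}<\gamma_*=\frac{a+2}{ad+d+2a}<\frac2{d+4}.$$
Indeed, the two inequalities are equivalent to $(a+1)d>4$ and $ad>8$. In particular, $nb_*^{2+d/2}\to\infty$, so Proposition 1 gives $\mathrm{ISE}_1(b_*)=O_{\mathsf P}(b_*^2)$. Proposition 2, with $u$ small, gives the matching lower bound over $(0,b_*]$.

For the range $[b_*,\bar b_n]$, let $e_n(s)$ be the supremum in Lemma 5(b), with $\underline b_n=b_*$. By bounded convergence,
$$\inf_{b_*\le b\le\bar b_n}b^{-2}\,\mathrm{ISE}_1(b)\ge\int_{\mathcal S_d}(|h|-e_n)_+^2W\longrightarrow B\quad\text{in probability.}$$
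Since $B>0$ by Lemma 6, the first claim of (ii) is proved.

Finally, suppose that $m$ is convex; the concave case follows by a change of sign. Put $t=1/b$, and let $\nu_{s,t}$ be the probability measure with density proportional to $f(x)\prod_{j=0}^dx_j^{ts_j}$. Let $m_t(s)$ be the value at $s$ of the $L^2(\nu_{s,t})$ projection of $m$ onto the affine functions.

Fix $t_0<\infty$. For interior $x$, the weight $\prod_jx_j^{ts_j}$ is at most 1 and is continuous in $(s,t)$ on the compact set $\mathcal S_d\times[0,t_0]$. The uniform law of large numbers therefore applies to the normal equations, whose limiting matrices are continuous and positive definite. It follows that $\hat m^{[1]}_{n,1/t}(s)\to m_t(s)$ almost surely, uniformly in $s$ and $t\le t_0$, and that the limit is continuous.

By Brouwer's theorem, for each $t$ there is a point $s$ equal to the mean of $\nu_{s,t}$. At this point, $m_t(s)=\int m\,\mathrm d\nu_{s,t}>m(s)$. Here Jensen's inequality is strict because $m$ is not affine and $\nu_{s,t}$ has full support. Thus $\int(m_t-m)^2W$ has a positive minimum over $[0,t_0]$, and $\inf_{b\ge1/t_0}\mathrm{ISE}_1(b)\ge b_*^2$ with high probability.

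This remains true if $t_0=t_0(n)\to\infty$ slowly enough. The first claim of (ii), with $\bar b_n=\max\{b_*,1/t_0(n)\}$, covers the other bandwidths. ∎

### 4.4 Proof of Proposition 4

The NW estimator is a convex combination of the responses, so its mean squared error is uniformly bounded. By (8), the region $\mathcal R$ contributes $o_{\mathsf P}(v_n)$.

On $\mathcal E_n$, (3) and (6) give $\sum_iw_i\ge c\mu$ throughout $\mathcal D$. By Lemma 4,
$$\mathsf E\Big[\sum_iw_i\{Y_i-m(s)\}\Big]^2\le C(\mu+\mu^2b^2).$$
Hence $\mathsf E[\{\hat m^{[0]}_{n,b}(s)-m(s)\}^2\mathbb 1_{\mathcal E_n}]\le C(1/\mu+b^2)$ on $\mathcal D$. As $W/\mu\le Cv_n\psi$, integration proves the first claim.

Once $\log n\ge\|m\|_\infty$, truncation cannot increase the error of the LL smoother, and it caps that error at $2\log n$. The second claim then follows from (7) and (8). ∎

## 5 Examples

Table 1 illustrates Propositions 1–3 for a target that is not affine. The case $\alpha=1$ includes the uniform design. The case $\alpha=2$ includes the design and loss of the third simulation of Genest and Ouimet (2024).

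**Table 1.** Exponents $\kappa$ such that $\mathrm{ISE}_1$ is of order $n^{-\kappa}$ in probability, up to logarithms. A negative value means that the error diverges.

| $\alpha$ | $d$ | Benchmark $4/(d+4)$ | $b\asymp n^{-2/(d+4)}$ | Best vanishing bandwidth |
|---|---|---|---|---|
| 1 | 9 | 4/13 | 3/13 | 3/10 |
| 1 | 13 | 4/17 | −1/17 | 3/14 |
| 1 | $d\ge9$ | $4/(d+4)$ | $(12-d)/(d+4)$ | $3/(d+1)$ |
| 2 | 3 | 4/7 | 11/21 | 5/9 |
| 2 | 7 | 4/11 | −1/33 | 5/17 |
| 2 | $d\ge3$ | $4/(d+4)$ | $(20-3d)/(3d+12)$ | $5/(2d+3)$ |

That simulation was thus run in the largest dimension in which the LL smoother keeps its rate under this design. With four-part compositions, the NW estimator is asymptotically better by a power of $n$. Taking $d=1$ shows that the beta kernel smoother of Chen (2002) loses the rate $n^{-4/5}$ for the weighted loss under a $\mathrm{Beta}(\alpha,\alpha)$ design exactly when $\alpha>9/2$.

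These statements are asymptotic. Near the threshold, the exponents differ little, and the sample size at which the third term takes over has not been investigated.

## 6 Conclusion and outlook

Under (A1)–(A2), for targets that are not affine and bandwidths that vanish, the LL smoother with Dirichlet kernel can achieve the rate $n^{-4/(d+4)}$ in probability precisely when $(2\alpha-1)d\le8$. The automatic narrowing of the kernel at the boundary is therefore not sufficient in higher dimensions. A mild truncation restores the rate.

Two questions remain open. First, the tail bounds suggest that, when the third term dominates, $\mathrm{ISE}_1(b)/T_n(b)$ converges to a positive stable law of index $1/2$. This is not proved here. Second, Proposition 2 holds for every degree $p\ge1$, but the matching upper bound was obtained only for $p=1$.

## Appendix: Technical results

The Hellinger and Pinsker inequalities (Tsybakov, 2009, Section 2.4) give
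$$D(s,x)\ge\sum_{j=0}^d(\sqrt{s_j}-\sqrt{x_j})^2,\qquad D(s,x)\ge\tfrac12\|x-s\|^2.\tag{12}$$
Assumptions (A1)–(A2) are in force throughout. The first lemma relates the cells to the kernel.

**Lemma 1.** *There are $r_*,C_0>0$, depending only on $d$, such that the following hold for every cell $Q$ of scale $r\le r_*$ and every $s\in Q\cap\mathcal S^*$. The constants in (b) may depend on $M$.*

*(a) One has $Q\cup Q^+\subseteq\mathcal S_d$. Moreover, $D(s,x)\le C_0r$ on $Q^+$, and $D(s,x)>M^2r$ on $\mathcal S_d\setminus Q^M$.*

*(b) One has $|Q|\asymp|Q^+|\asymp|Q^M|$ and $W\le C\rho_Q/|Q|$ on $Q^M\cap\mathcal S_d$. Also, $W\ge c\rho_Q/|Q|$ on $Q^+$, and on $Q$ if all $k_j\ge2$.*

*(c) If $r=b$, then $\mu(s)\asymp n\rho_Q$.*

*Proof.* For $r\le1$, $x\in Q\cup Q^+$ and $j\ge1$, one has $|x_j-s_j|\le4k_jr\le8\sqrt r$. Thus $|x_0-s_0|\le8d\sqrt r$, and $x_0\ge1/(2d+2)$ if $r_*$ is small. For $x\in Q^+$, the inequality $\log t\le t-1$ gives
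$$D(s,x)\le\sum_{j=0}^d(x_j-s_j)^2/x_j\le\{16d+128d^2(d+1)\}\,r.$$
If $x\notin Q^M$, then $|\sqrt{x_j}-\sqrt{s_j}|>M\sqrt r$ for some $j$, and (12) applies. This proves (a).

The $j$th sides of the three boxes have length of order $k_jr$, so $\rho_Q/|Q|\asymp\prod_{j=1}^d(k_j^2r)^{\alpha-1}$. One has $x_j\le Ck_j^2r$ on $Q^M$. One also has $x_j\ge k_j^2r/4$ on $Q^+$, and on $Q$ if $k_j\ge2$. Together with the bounds on $x_0$, this proves (b).

Part (c) follows from $s_0+b\asymp1$ and $s_j+b\asymp k_j^2b$. ∎

The second lemma quantifies how often interpolation is ill conditioned.

**Lemma 2.** *Let $p\ge1$ and let $\Phi$ be evaluated at $q$ independent uniform points of $[0,1]^d$. Let $\varsigma$ be its smallest singular value.*

*(a) For all $\delta>0$, $\mathsf P(|\det\Phi|\le\delta)\le C\delta^{c}$. If $p=1$, the exponent $c$ can be taken equal to 1.*

*(b) For all $\delta\in(0,1]$, $\mathsf P(\varsigma\le\delta)\ge c\delta$.*

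*Proof.* For a fixed polynomial $P$ of degree $\nu\ge1$, the subset of the unit cube on which $|P|\le\delta$ has volume at most $C\delta^{1/\nu}$ (Carbery and Wright, 2001). This applies to $P=\det\Phi$.

If $p=1$, then $\det\Phi$ is the determinant of the differences $x_2-x_1,\dots,x_{d+1}-x_1$. Their joint density is bounded and compactly supported, hence at most a constant times the standard Gaussian density. The absolute determinant of a standard Gaussian matrix is distributed as a product $\chi_1\cdots\chi_d$ of independent chi variables with $1,\dots,d$ degrees of freedom. Part (a) follows because
$$\mathsf P(\chi_1\cdots\chi_d\le\delta)\le\delta\prod_{j=2}^d\mathsf E(1/\chi_j)\le C\delta.$$

For (b), note that $\det\Phi$ changes sign when two points are exchanged. There are thus two balls of equal radius in $[0,1]^{dq}$ on which it has opposite signs. Consider the cylinder of that radius whose axis joins their centers. Each of its segments parallel to the axis contains a zero of $\varsigma$. As $\varsigma$ is Lipschitz on the cube, one has $\varsigma\le\delta$ on a length at least $c\delta$ of each segment. Fubini's theorem completes the proof. ∎

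The identity in the third lemma is Jacobi's classical representation of a least squares fit; see Ben-Tal and Teboulle (1990). Let $D_{(q)}(s)$ be the $q$th smallest of the numbers $D(s,X_i)$.

**Lemma 3.** *Let $p\ge1$. Almost surely, $\hat m^{[p]}_{n,b}(s)=\sum_I\pi_IL_I(s)$, where the weights $\pi_I$ sum to 1 and are proportional to $\Delta_I^2\prod_{i\in I}w_i$.*

*There is also a constant $A$ with the following property. Call $I$ remote if $\max_{i\in I}D(s,X_i)>D_{(q)}(s)+Ab\log n$. On a design event of high probability, simultaneously for all $s\in\mathrm{Int}(\mathcal S_d)$ and $b>0$,*
$$\sum_{I\text{ remote}}\pi_I\Lambda_I(s)\le n^{-2}.$$

*Proof.* The identity results from Cramer's rule and the Cauchy–Binet formula applied to the normal equations.

As $f$ is bounded, Lemma 2(a) and a union bound provide $A_0$ such that $\min_I|\Delta_I|\ge n^{-A_0}$ with high probability. One has $|\det\Phi|\le q!$ on $\mathcal S_d^q$, so Cramer's rule gives $\Lambda_I(s)\le q\,q!/|\Delta_I|$.

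Let $I_0$ index the $q$ smallest values of $D(s,X_i)$. If $I$ is remote, then $\prod_{i\in I}w_i\le n^{-A}\prod_{i\in I_0}w_i$, and hence $\pi_I\le n^{-A}\Delta_I^2/\Delta_{I_0}^2$. The sum is thus at most $q(q!)^2n^{q+2A_0-A}$. It suffices to take $A=q+2A_0+3$. ∎

The fourth lemma provides moment bounds that are valid up to the boundary.

**Lemma 4.** *Uniformly in $b\in(0,1]$ and $s\in\mathrm{Int}(\mathcal S_d)$, and for $k\in\{0,2,4,8\}$,*
$$n\,\mathsf E(w_1\|X_1-s\|^k)\le C\mu(s)b^{k/2},\qquad n\,\big|\mathsf E[w_1\{m(X_1)-m(s)\}]\big|\le C\mu(s)b.$$

*Proof.* For fixed $z>0$, Stirling's formula gives $\Gamma(t+z)\asymp(t/e)^t(1+t)^{z-1/2}$ uniformly in $t\ge0$. Therefore
$$\int_{\mathcal S_d}e^{-D(s,x)/b}W(x)\,\mathrm dx=\frac{\prod_{j=0}^ds_j^{-s_j/b}\,\Gamma(s_j/b+\alpha)}{\Gamma\{1/b+(d+1)\alpha\}}\asymp\frac{\mu(s)}n .$$
After normalization, the integrand is the density of a Dirichlet vector $\xi$ with parameters $s_j/b+\alpha$. Its mean is $s+O(b)$.

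A $\mathrm{Beta}(t,t')$ variable is sub-Gaussian with variance proxy $1/\{4(t+t'+1)\}$ (Marchal and Arbel, 2017). Hence $\mathsf E\|\xi-s\|^k\le Cb^{k/2}$, which gives the first bound. The second follows from
$$g(\xi)\{m(\xi)-m(s)\}=g(s)\nabla m(s)^\top(\xi-s)+O(\|\xi-s\|^2).\qquad∎$$

Part (a) of the fifth lemma is the conditional form of the interior expansions of Genest and Ouimet (2024). A proof is included because part (b) uses the same computation.

**Lemma 5.** *Fix $s\in\mathrm{Int}(\mathcal S_d)$.*

*(a) Under (A3), $\beta(s)/b\to h(s)$ and $\tau(s)/v_n\to\psi(s)\sigma^2(s)/f(s)$ in probability.*

*(b) If $\underline b_n\le\bar b_n\to0$ and $n\underline b_n^{2+d/2}\to\infty$, then, in probability,*
$$\sup_{\underline b_n\le b\le\bar b_n}\big|\{\hat m^{[1]}_{n,b}(s)-m(s)\}/b-h(s)\big|\to0 .$$

*Proof.* Let $z_i=(1,(X_i-s)^\top/\sqrt b)^\top$ and $R_i=m(X_i)-m(s)-\nabla m(s)^\top(X_i-s)$. With $v_n=1/(nb^{d/2})$, define
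$$G=v_n\sum_iw_iz_iz_i^\top,\qquad \tilde G=v_n\sum_iw_i^2\sigma^2(X_i)z_iz_i^\top,$$
$$H=\frac{v_n}b\sum_iw_iz_iR_i,\qquad \tilde H=\frac{v_n}b\sum_iw_iz_i\varepsilon_i.$$
If $e_1$ is the first basis vector, then
$$\frac{\beta}b=e_1^\top G^{-1}H,\qquad\frac\tau{v_n}=e_1^\top G^{-1}\tilde GG^{-1}e_1,\qquad\frac{\hat m^{[1]}_{n,b}(s)-m(s)}b=e_1^\top G^{-1}(H+\tilde H).$$

Put $\Sigma=\mathrm{diag}(s)-ss^\top$, whose determinant is $\Pi(s)$. As $b\to0$, one has $D(s,s+\sqrt b\,x)/b\to x^\top\Sigma^{-1}x/2$, and this ratio is at least $\|x\|^2/2$ by (12). With $c_s=f(s)\{(2\pi)^d\Pi(s)\}^{1/2}$, dominated convergence gives
$$\mathsf EG\to c_s\,\mathrm{diag}(1,\Sigma),\qquad\mathsf EH\to c_sh(s)e_1.$$
Likewise, $\mathsf E\tilde G$ converges to a matrix with upper left entry $2^{-d/2}c_s\sigma^2(s)$. The same domination shows that the entries of $G$, $\tilde G$ and $H$ have variance $O(v_n)$. This proves (a).

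For (b), let $\zeta(b)$ be a centered entry of $G$, $H$ or $\tilde H$. Before centering, applying $b\,\partial/\partial b$ multiplies the $i$th summand by $D(s,X_i)/b$ plus a constant. Since $(1+t)e^{-t}\le2e^{-t/2}$ for $t\ge0$, one gets, for $b\le1$,
$$\mathsf E\{\zeta(b)^2\}+\mathsf E[\{b\zeta'(b)\}^2]\le C/(nb^{2+d/2}).$$
Therefore
$$\mathsf E\sup_{\underline b_n\le b\le1}|\zeta(b)|\le\mathsf E|\zeta(1)|+\int_{\underline b_n}^1\mathsf E|\zeta'(b)|\,\mathrm db\le C(n\underline b_n^{2+d/2})^{-1/2}\to0.$$
The expectations converge uniformly over $b\le\bar b_n$, and $\mathsf E\tilde H=0$. Part (b) follows. ∎

The last lemma is the usual maximum principle for the Wright–Fisher operator.

**Lemma 6.** *If $h\equiv0$ on $\mathcal S_d$, then $m$ is affine.*

*Proof.* After subtracting an affine function, one may assume that $m$ vanishes at the vertices $\mathsf e_0=0,\mathsf e_1,\dots,\mathsf e_d$ of $\mathcal S_d$. Write $h=\mathcal Lm$, where
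$$\mathcal L\phi(s)=\frac12\sum_{j=0}^ds_j(\mathsf e_j-s)^\top\nabla^2\phi(s)(\mathsf e_j-s).$$
If $s_j>0$, then $s+t(\mathsf e_j-s)\in\mathcal S_d$ for all small $t$ of either sign. Hence $\mathcal L\phi(s)\le0$ at any maximizer $s$ of $\phi\in C^2(\mathcal S_d)$.

For $\phi=m+\eta\|\cdot\|^2$ with $\eta>0$, one has $\mathcal L\phi(s)=\eta\sum_{j=1}^ds_j(1-s_j)$, which is positive away from the vertices. The maximum of $\phi$ is thus reached at a vertex, so that $m\le\eta$. Letting $\eta\to0$ and repeating the argument with $-m$ gives $m\equiv0$. ∎
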